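# On the $O(1/k^2)$ Ergodic Complexity of a Peaceman-Rachford Method with Diagonal Penalties for Linear Programs with Known Solution Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The ergodic and Halpern variants of the Peaceman-Rachford (PR) method solve linear programming (LP) problems at the rate $O(1/k)$. We show that averaging, a Halpern-type step and a closed-form update of one penalty parameter per inequality together give $O(1/k^2)$. The method takes componentwise upper bounds $p$ and $q$ on the slacks and multipliers of some Karush–Kuhn–Tucker (KKT) solution, and it solves one diagonally reweighted linear system per iteration. After $k$ iterations, the objective errors, the duality gap and a weighted $\ell_1$ infeasibility are at most $3\langle p,q\rangle/k^2$. No strong convexity, error bound or interior point is needed.

With exact subproblem solves, the result holds for any closed convex objective, and a variant without a closed-form update covers semidefinite constraints. We also prove lower bounds, in dimension at least of order $k^3$, for deterministic methods that access the equality constraints through diagonally weighted projections and satisfy them exactly. In this class our rate is optimal, while scalar penalties and the Euclidean infeasibility are both limited to order $1/k$.

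## 1 Introduction

We consider the LP problem

$$\min_{x\in\mathbb R^n}\ \langle c,x\rangle\quad\text{s.t.}\quad A_1x=b_1,\quad A_2x\ge b_2,\quad x\in C,\tag{1}$$

where $C$ is a box, possibly unbounded. We collect the rows of $A_2x\ge b_2$ and the finite bounds of $C$ in one system $Gx\ge h$ of $N$ inequalities.

The PR method (Lions & Mercier, 1979) underlies several recent solvers for (1). The paper that introduced EPR-LP [EPR] proves that the ergodic sequence of the semi-proximal PR method converges, with objective error and feasibility violation $O(1/k)$; see also Chen et al. (2025). The iteration of Halpern (1967) gives the same order for the KKT residual (Sun et al., 2024) and is the basis of HPR-LP (Chen et al., 2024). Both solvers adapt a scalar penalty parameter, but their complexity bounds keep it fixed.

The conclusion of [EPR] asks whether averaging can be combined with an acceleration such as Halpern's to improve on $O(1/k)$. Existing results point the other way. This order is optimal for first-order methods on bilinear saddle-point problems (Ouyang & Xu, 2021). Halpern's iteration is exactly minimax optimal for the KKT residual among deterministic linear-span accelerations of a fixed linearized alternating direction method of multipliers (ADMM) map for LP (Chen et al., 2026). Varying scalar step sizes give $O(1/k^2)$ under strong convexity (Chambolle & Pock, 2011), which LP lacks.

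These lower bounds do not cover penalties that vary from one constraint to another and over time. Nonscalar penalties are used in practice (Stellato et al., 2020), and adaptive scalings have been studied recently (Zhang et al., 2026; [PCPA]). We are not aware of a global rate for LP better than $O(1/k)$, free of error-bound constants, for such a method.

An iteration with new diagonal penalties costs one linear solve, as in an interior point method, whose standard bound is $O(\sqrt N\log(1/\varepsilon))$ solves (Renegar, 1988). Reweighted least squares reaches relative accuracy $\varepsilon$ in $\ell_1$ and $\ell_\infty$ regression with about $N^{1/3}\operatorname{poly}(1/\varepsilon)$ solves (Christiano et al., 2011; Ene & Vladu, 2019). Both counts grow with the dimension.

We answer the question of [EPR] affirmatively when diagonal penalty updates are allowed and solution bounds are available. Our contributions are the following.

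- Given bounds $p,q$ on the slacks and multipliers of a KKT solution, an explicit PR method has objective error, duality gap and weighted $\ell_1$ infeasibility at most $3\langle p,q\rangle/k^2$ (Theorem 2.1). A non-explicit variant has the same order for semidefinite constraints under spectral-norm bounds (Theorem 2.2).
- For LP, error $\varepsilon\langle p,q\rangle$ therefore takes $\lceil\sqrt{3/\varepsilon}\,\rceil$ linear solves, whatever the dimension and the constraint matrix. This is fewer than both $1/\varepsilon$ and $\sqrt N$ when $1/N\ll\varepsilon\ll1$. As an example, a unit-capacity maximum flow on $m$ arcs needs only $O(m^{1/3})$ Laplacian solves and augmenting paths.
- In high dimension, the exponent 2 is optimal for deterministic methods that use diagonally weighted projections and keep the equality constraints exact. In that model, neither scalar penalties nor the Euclidean infeasibility admit a rate better than $1/k$ (Theorem 4.1).

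Section 2 presents the method and its complexity. Section 3 applies it to LP, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendices.

**Notation.** Products, quotients, square roots and inequalities of vectors are componentwise. We write $G^*$ for the adjoint of $G$, $\Pi_C$ for the Euclidean projection onto $C$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. We put $t_-=\max\{-t,0\}$, applied to the eigenvalues in the case of a symmetric matrix. All subproblems are solved exactly.

## 2 Ergodic complexity of the PR method with diagonal penalties

### 2.1 The method

Consider the convex optimization problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad Gx\ge h,\tag{2}$$

where $f$ is proper, closed and convex and $G\in\mathbb R^{N\times n}$. Its dual is to maximize

$$\varphi(z):=\inf_x\{f(x)-\langle z,Gx-h\rangle\}$$

over $z\ge0$. Its KKT system is

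$$G^*z^*\in\partial f(x^*),\quad s^*:=Gx^*-h\ge0,\quad z^*\ge0,\quad\langle s^*,z^*\rangle=0.\tag{3}$$

---

**Algorithm 1** An ergodic Halpern PR method with diagonal penalties for (2)

**Input:** positive vectors $p,q\in\mathbb R^N$. Set $v^1=0$ and $\sigma^1=p/q$.

**For** $k=1,2,\dots$

Step 1. Compute
$$x^k\in\arg\min_x\Big\{f(x)+\sum_{i=1}^N\frac{(Gx-h-v^k)_i^2}{2\sigma_i^k}\Big\},\qquad s^k=Gx^k-h,\qquad z^k=\frac{v^k-s^k}{\sigma^k}.$$

Step 2. Set $u^k=2s^k-v^k$ and $r^k=\sqrt{(u^k)^2+4\sigma^kpq/k^2}$.

Step 3. Set
$$\alpha^k=1+\frac{r^k-u^k}{2p},\qquad\beta^k=\sigma^k+\frac{r^k+u^k}{2q},\qquad v^{k+1}=\frac{r^k}{\alpha^k},\qquad\sigma^{k+1}=\frac{\beta^k}{\alpha^k}.$$

**Output:** $(x_a^k,s_a^k,z_a^k)=\sum_{t=1}^kt^2(x^t,s^t,z^t)\big/\sum_{t=1}^kt^2$.

---

Since $r^k>|u^k|$, we have $\alpha^k>1$ and $\sigma^{k+1}>0$.

**Remark 2.1.** The classical PR method keeps $\sigma$ fixed and sets $v^{k+1}=|u^k|$. Its Halpern variant with anchor $0$ sets $v^{k+1}=\frac{k}{k+1}|u^k|$. Step 2 replaces $|u^k|$ by the smoothing of Chen & Harker (1993), which also occurs in the ADMM-based interior point method of Lin et al. (2021). Step 3 pulls the result toward the anchor with a separate weight in each coordinate. Increasing averaging weights were used by Gao et al. (2021), with $O(1/k)$ guarantees. The new ingredient is the coupled update of $v$ and $\sigma$ in Step 3.

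**Assumption 2.1.** *The system (3) has a solution with $s^*\le p$ and $z^*\le q$.*

**Assumption 2.2.** *The minimum in Step 1 is attained at every iteration.*

### 2.2 Ergodic iteration complexity

Fix a coordinate $i$ and suppress it from the notation. For scalars $s,z$, define the energies before and after Step 1 by

$$E_k(s,z)=\frac{(v^k-s-\sigma^kz)^2}{4\sigma^k},\qquad E_k'(s,z)=\frac{(u^k-s+\sigma^kz)^2}{4\sigma^k}.$$

Since $v^k=s^k+\sigma^kz^k$ and $u^k=s^k-\sigma^kz^k$,

$$E_k(s,z)-E_k'(s,z)=(s^k-s)(z^k-z).\tag{4}$$

The classical update gives $E_{k+1}\le E_k'$ at every complementary pair $s,z\ge0$. On such pairs the right-hand side of (4) agrees with an affine function of $(s,z)$. It is therefore enough to control the three corners

$$\mathcal K_i:=\{(0,0),\ (2p_i,0),\ (0,2q_i)\}.$$

Step 3 contracts all three corner energies at once, up to a second-order error.

**Lemma 2.1.** *Suppose that Assumption 2.2 holds. For every coordinate $i$, every $(s,z)\in\mathcal K_i$ and every $k\ge1$,*

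$$E_1(s,z)\le p_iq_i,\qquad(k+1)^2E_{k+1}(s,z)\le k^2E_k'(s,z)+p_iq_i.$$

We measure primal and dual infeasibility by

$$\mathcal I_k:=\sum_{i=1}^N\max\big\{q_i(s^k_{a,i})_-,\ p_i(z^k_{a,i})_-\big\}.$$

**Theorem 2.1.** *Suppose that Assumption 2.2 holds, and let $\delta_k:=3\langle p,q\rangle/k^2$. For all $k\ge1$, Algorithm 1 satisfies*

$$f(x_a^k)-\varphi(z_a^k)+2\mathcal I_k\le\delta_k.\tag{5}$$

*If Assumption 2.1 also holds, then*

$$\max\Big\{\mathcal I_k,\ |f(x_a^k)-f(x^*)|,\ |\varphi(z_a^k)-f(x^*)|,\ |f(x_a^k)-\varphi(z_a^k)|\Big\}\le\frac{3\langle p,q\rangle}{k^2}.\tag{6}$$

**Remark 2.2.** For the classical PR method with $\sigma=p/q$ and uniform averaging, the same proof gives $\langle p,q\rangle/k$ in (6). The constant $\langle p,q\rangle$ is invariant under rescaling of the inequalities. It can, however, be much larger than $\|s^*\|\|z^*\|$ when the solution is sparse and only uniform bounds are known. For small $k$, the Euclidean bounds of [EPR] may then be better.

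### 2.3 Semidefinite constraints

The acceleration is not confined to the orthant. Replace the constraint of (2) by $\mathcal Gx-H\succeq0$, where $\mathcal G$ maps into the symmetric matrices of order $N$. Define $\varphi$ and the KKT system accordingly. Let

$$\mathbb B=\{(S,Z):0\preceq S\preceq I,\ 0\preceq Z\preceq I\},\qquad\mathbb W_k=\{W:(k+1)^{-1}I\preceq W\preceq(k+1)I\},$$

$$\psi_W(S,Z)=\langle W^{-1},S-S^2\rangle+\langle W,Z-Z^2\rangle,\qquad W\circ Z=\tfrac12(WZ+ZW).$$

As in dual averaging (Nesterov, 2009), the past iterates are stored in an affine function,

$$L_k(S,Z)=\sum_{t=1}^kt^2\big(\langle S^t,Z^t\rangle-\langle S^t,Z\rangle-\langle Z^t,S\rangle\big),\qquad L_0=0.$$

---

**Algorithm 2** The variant for a semidefinite constraint

**For** $k=1,2,\dots$

Step 1. Find a saddle point $(\hat S,\hat Z;W)$, maximizing over $\mathbb B$ and minimizing over $\mathbb W_k$, of
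$$F_k(S,Z;W)=L_{k-1}(S,Z)-k^2\langle S,Z\rangle+\tfrac{k^2}2\psi_W(S,Z).$$

Step 2. Find $x^k$ and $Z^k$ such that, with $S^k=\mathcal Gx^k-H$,
$$\mathcal G^*Z^k\in\partial f(x^k),\qquad S^k+W\circ Z^k=\hat S+W\circ\hat Z.$$

**Output:** the averages $(x_a^k,S_a^k,Z_a^k)$ with weights $t^2$.

---

Step 2 is the proximal subproblem with penalty operator $Z\mapsto W\circ Z$. For a linear semidefinite program it is a linear system. Step 1 always has a solution and does not involve $f$, $\mathcal G$ or $H$, but we have no closed form for it.

**Theorem 2.2.** *Suppose that Step 2 is always solvable and that the problem is scaled so that some KKT solution has $S^*,Z^*\preceq\frac12I$. Then, for all $k\ge1$,*

$$\max\Big\{\operatorname{tr}(S_a^k)_-+\operatorname{tr}(Z_a^k)_-,\ |f(x_a^k)-f(x^*)|,\ |\varphi(z)|_{z=Z_a^k}-f(x^*)|\Big\}\le\frac{24N}{k^2}.$$

## 3 Application to solving LP

### 3.1 General LP problems

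Problem (1) is the case of (2) in which $f(x)=\langle c,x\rangle$ if $A_1x=b_1$ and $f(x)=+\infty$ otherwise. Step 1 of Algorithm 1 becomes the linear system

$$A_1x^k=b_1,\qquad A_1^*y^k+G^*z^k=c,\qquad Gx^k-h+\sigma^kz^k=v^k.\tag{7}$$

In standard form ($G=I$, $h=0$), it reduces to one system with matrix $A_1\operatorname{Diag}(\sigma^k)A_1^*$. Steps 2 and 3 cost $O(N)$ operations. Let $y_a^k$ be the average of the $y^t$ with weights $t^2$.

**Corollary 3.1.** *Suppose that (1) has a KKT solution whose slacks are at most $P>0$ and whose inequality multipliers are at most $Q>0$. Take $p_i=P$ and $q_i=Q$. Then (7) is always solvable, the averages satisfy $A_1x_a^k=b_1$ and $A_1^*y_a^k+G^*z_a^k=c$, and*

$$\frac{\|(Gx_a^k-h)_-\|_1}{NP},\qquad\frac{\|(z_a^k)_-\|_1}{NQ},\qquad\frac{|\langle c,x_a^k\rangle-\langle b_1,y_a^k\rangle-\langle h,z_a^k\rangle|}{NPQ}$$

*are all at most $3/k^2$.*

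**Remark 3.1.** These three quantities are computable. If valid bounds are unknown, one can run $k$ iterations, test the three inequalities, and restart with $P$ and $Q$ doubled if one fails. This stops at the latest when the bounds become valid.

### 3.2 Unit-capacity maximum flow

**Corollary 3.2.** *In a directed graph with $m$ unit-capacity arcs, $k$ iterations of Algorithm 1 yield a feasible flow whose value is within $18m/k^2$ of the maximum. Each iteration solves one reduced Laplacian system. Hence $\lceil m^{1/3}\rceil$ such systems, flow decomposition and rounding, and at most $18m^{1/3}$ augmenting paths give a maximum flow.*

**Remark 3.2.** The interior point method of Mądry (2013) uses $\tilde O(m^{3/7})$ Laplacian solves. Liu & Sidford (2020) reach time $m^{4/3+o(1)}$ with the stronger primitive of smoothed $\ell_2$-$\ell_p$ flows. Corollary 3.2 obtains the exponent $1/3$ from Laplacian solves and a general-purpose LP iteration. It is not a new running-time record, since almost-linear time is known (L. Chen et al., 2022).

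## 4 Lower complexity bounds

Consider the case of (1) that asks for a point in $\mathcal A\cap C$, where $C$ is a known box and $\mathcal A$ is an unknown affine subspace that meets $C$. A *weighted projection* takes $\sigma>0$ and $v$ in $\mathbb R^n$ and returns

$$\arg\min_{x\in\mathcal A}\sum_{i=1}^n(x_i-v_i)^2/\sigma_i.$$

Step 1 of Algorithm 1 is one weighted projection. So is a step of reweighted least squares, or a Newton step for a separable barrier.

If $C\subseteq[-1,1]^n$, Corollary 3.1 applies with $N=2n$, $P=2$, $Q=1$ and $z^*=0$. It gives

$$x_a^k\in\mathcal A,\qquad\|x_a^k-\Pi_C(x_a^k)\|_1\le12n/k^2.\tag{8}$$

**Theorem 4.1.** *Let $K=k+1$ and $n\ge10^4K^3$. Consider a deterministic method that accesses $\mathcal A$ only through $k$ weighted projections and always returns a point $x\in\mathcal A$.*

*(a) For $C=[-1,1]^n$, there is an $\mathcal A$ meeting $C$ on which*

$$\|x-\Pi_C(x)\|_1\ge\frac{n}{10^4K^2},\qquad\|x-\Pi_C(x)\|\ge\frac{\sqrt n}{100K}.$$

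*(b) Let $n$ be even and $C=[-1,1]^{n/2}\times\{0\}^{n/2}$. If every weight vector $\sigma$ used by the method has equal entries, there is an $\mathcal A$ meeting $C$ on which $\|x-\Pi_C(x)\|_1\ge n/(20K)$.*

Thus (8) is optimal up to a constant factor in this model. Improving on $1/k$ requires both a nonscalar penalty and a measure of infeasibility other than the Euclidean one.

## 5 Conclusion

Given componentwise solution bounds, a PR method with averaging, a Halpern-type step and diagonal penalty updates has ergodic complexity $O(1/k^2)$ for the objective error, the duality gap and the $\ell_1$ infeasibility. The price is a new linear system at each iteration. The method is therefore not matrix-free, and we make no claim about its running time relative to EPR-LP or HPR-LP. Inexact solves, numerical performance and lower bounds for randomized methods are not treated here.

## References

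[EPR] On the ergodic convergence properties of the Peaceman-Rachford method and their applications in solving linear programming. Manuscript.

[PCPA] Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation. arXiv:2612.18827, 2026.

A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 40, 2011.

B. Chen and P. T. Harker. A non-interior-point continuation method for linear complementarity problems. *SIAM J. Matrix Anal. Appl.*, 14, 1993.

K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. HPR-LP: An implementation of an HPR method for solving linear programming. arXiv:2408.12179, 2024.

K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. Peaceman-Rachford splitting method converges ergodically for solving convex optimization problems. arXiv:2501.07807, 2025.

K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.

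L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

A. Ene and A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391, 2019.

Y. Gao, C. Kroer, and D. Goldfarb. Increasing iterate averaging for solving saddle-point problems. *AAAI*, 2021.

B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 73, 1967.

T. Lin, S. Ma, Y. Ye, and S. Zhang. An ADMM-based interior-point method for large-scale linear programming. *Optim. Methods Softw.*, 36, 2021.

P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16, 1979.

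Y. P. Liu and A. Sidford. Faster divergence maximization for faster maximum flow. arXiv:2003.08929, 2020.

A. Mądry. Navigating central path with electrical flows: From flows to matchings, and back. *FOCS*, 2013.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.*, 120, 2009.

Y. Nesterov and M. J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.*, 22, 1997.

Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 185, 2021.

J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Math. Program.*, 40, 1988.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

B. Stellato, G. Banjac, P. Goulart, A. Bemporad, and S. Boyd. OSQP: An operator splitting solver for quadratic programs. *Math. Program. Comput.*, 12, 2020.

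D. Sun, Y. Yuan, G. Zhang, and X. Zhao. Accelerating preconditioned ADMM via degenerate proximal point mappings. arXiv:2403.18618, 2024.

W. Zhang, W. Gao, and M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732, 2026.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

We suppress $i$, and we omit the superscript $k$ from $u,r,\sigma,\alpha,\beta$. Since $v^1=0$ and $\sigma^1=p/q$, the values of $E_1$ at the three corners are $0$, $pq$ and $pq$.

By Step 3,

$$E_{k+1}(s,z)=\frac{(r-\alpha s-\beta z)^2}{4\alpha\beta}.$$

At $(0,0)$, $(2p,0)$ and $(0,2q)$, the numerator equals respectively

$$r^2=u^2+\frac{4\sigma pq}{k^2},\qquad(r-2p\alpha)^2=(u-2p)^2,\qquad(r-2q\beta)^2=(u+2\sigma q)^2.$$

In each case it is at most $4\sigma\,(E_k'(s,z)+pq/k^2)$.

For the denominator, we use $r\pm u>0$, the identity $r^2-u^2=4\sigma pq/k^2$ and the arithmetic-geometric mean inequality:

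$$\alpha\beta=\sigma+\frac{r+u}{2q}+\frac{\sigma(r-u)}{2p}+\frac{r^2-u^2}{4pq}\ \ge\ \sigma+\frac{2\sigma}k+\frac\sigma{k^2}=\frac{(k+1)^2}{k^2}\,\sigma.$$

Dividing the two estimates proves the lemma. $\square$

### A.2 Proof of Theorem 2.1

Fix $i$ and $(s_i,z_i)\in\mathcal K_i$, and evaluate all energies at this corner. By (4), Lemma 2.1 and $E_k'\ge0$,

$$\sum_{t=1}^kt^2(s_i^t-s_i)(z_i^t-z_i)=E_1+\sum_{t=1}^{k-1}\big[(t+1)^2E_{t+1}-t^2E_t'\big]-k^2E_k'\le k\,p_iq_i.$$

Sum over $i$, use $s_iz_i=0$, and divide by $T_k:=\sum_{t\le k}t^2\ge k^3/3$. This gives

$$\frac1{T_k}\sum_{t=1}^kt^2\langle s^t,z^t\rangle-\langle s_a^k,z\rangle-\langle z_a^k,s\rangle\le\delta_k.\tag{9}$$

The corners can be chosen independently for each $i$, and the best choice makes the last two terms equal to $2\mathcal I_k$.

The optimality condition of Step 1 is $G^*z^t\in\partial f(x^t)$. Hence $x^t$ attains the infimum defining $\varphi(z^t)$, and $\langle s^t,z^t\rangle=f(x^t)-\varphi(z^t)$. Since $f$ is convex and $\varphi$ is concave, the first term of (9) is at least $f(x_a^k)-\varphi(z_a^k)$. This proves (5).

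Now let Assumption 2.1 hold. Put $e_P=f(x_a^k)-f(x^*)$ and $e_D=f(x^*)-\varphi(z_a^k)$. From (3) and the definition of $\varphi$,

$$e_P\ge\langle z^*,s_a^k-s^*\rangle=\langle z^*,s_a^k\rangle,\qquad e_D\ge\langle z_a^k,s^*\rangle.\tag{10}$$

We have $0\le s^*\le p$ and $0\le z^*\le q$, and for each $i$ at most one of $s_i^*,z_i^*$ is nonzero. Therefore each of $e_P$, $e_D$ and $e_P+e_D$ is at least $-\mathcal I_k$.

By (5), $e_P+e_D\le\delta_k-2\mathcal I_k$. It follows that $\mathcal I_k\le\delta_k$ and that $e_P$, $e_D$ and $e_P+e_D$ all lie in $[-\delta_k,\delta_k]$. This proves (6). $\square$

### A.3 Proof of Theorem 2.2

*Step 1 is solvable.* The quadratic part of $F_k$ in $(S,Z)$ is

$$-\tfrac{k^2}2\|W^{-1/2}S+W^{1/2}Z\|^2,$$

so $F_k$ is concave in $(S,Z)$. It is convex in $W$ because $S-S^2\succeq0$ on $\mathbb B$. A continuous concave-convex function on a product of compact convex sets has a saddle point (Rockafellar, 1970, Corollary 37.6.2).

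*A potential.* Let $\psi_k=\min_{W\in\mathbb W_k}\psi_W$, so that $0\le\psi_k\le\psi_{k-1}$ on $\mathbb B$. Define

$$\Phi_k=\max_{\mathbb B}\big(L_k+\tfrac{k^2}2\psi_k\big),\qquad\Phi_0=0.$$

We show that $\Phi_k\le\Phi_{k-1}+4N$.

Let $(\hat S,\hat Z;W)$ be the saddle point at iteration $k$. For $(S,Z)\in\mathbb B$, put

$$R=W^{-1/2}(S-\hat S)+W^{1/2}(Z-\hat Z),\qquad\Delta=Z^k-Z.$$

Since $(\hat S,\hat Z)$ maximizes a concave quadratic over $\mathbb B$,

$$F_k(S,Z;W)\le F_k(\hat S,\hat Z;W)-\tfrac{k^2}2\|R\|^2.$$

Step 2 gives $S^k-S=-(S-\hat S)-W\circ(Z-\hat Z)-W\circ\Delta$. Hence

$$\langle S^k-S,Z^k-Z\rangle=-\langle R,W^{1/2}\Delta\rangle-\|W^{1/2}\Delta\|^2\le\tfrac14\|R\|^2.$$

Combining these two estimates,

$$L_k(S,Z)+\tfrac{k^2}2\psi_k(S,Z)\le F_k(S,Z;W)+k^2\langle S^k-S,Z^k-Z\rangle\le F_k(\hat S,\hat Z;W).$$

At the saddle point, $\psi_W(\hat S,\hat Z)=\psi_k(\hat S,\hat Z)$. With $\tau=\langle\hat S,\hat Z\rangle$, we obtain

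$$\Phi_k\le\Phi_{k-1}+k\,\psi_k(\hat S,\hat Z)-k^2\tau.\tag{11}$$

*Bounding $\psi_k$.* Let $S'=\hat S+k^{-2}I$ and $Z'=\hat Z+k^{-2}I$. Let $W_0\succ0$ solve $W_0Z'W_0=S'$; this is the scaling of Nesterov & Todd (1997). If $\xi$ is a unit eigenvector of $W_0$ with eigenvalue $\lambda$, then $\lambda^2\langle\xi,Z'\xi\rangle=\langle\xi,S'\xi\rangle$. Thus $(k^2+1)^{-1}\le\lambda^2\le k^2+1$, and $W_0\in\mathbb W_k$.

The matrix $M=W_0^{1/2}Z'W_0^{1/2}=W_0^{-1/2}S'W_0^{-1/2}$ satisfies $\operatorname{tr}M^2=\langle S',Z'\rangle\le\tau+3N/k^2$. Also, $\psi_{W_0}(\hat S,\hat Z)\le\langle W_0^{-1},S'\rangle+\langle W_0,Z'\rangle=2\operatorname{tr}M$. Therefore

$$k\,\psi_k(\hat S,\hat Z)\le2k\operatorname{tr}M\le2\sqrt{N(k^2\tau+3N)}\le k^2\tau+4N.$$

Together with (11), this gives $\max_{\mathbb B}L_k\le\Phi_k\le4Nk$.

*Conclusion.* Put $\mathcal I=\operatorname{tr}(S_a^k)_-+\operatorname{tr}(Z_a^k)_-$, $e_P=f(x_a^k)-f(x^*)$ and $e_D=f(x^*)-\varphi(Z_a^k)$. Dividing by $T_k$ and using convexity as in A.2 yields

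$$e_P+e_D+\mathcal I\le12N/k^2.$$

The inequalities (10) remain valid for matrices. Since $0\preceq S^*,Z^*\preceq\frac12I$, each of $e_P$, $e_D$ and $e_P+e_D$ is at least $-\mathcal I/2$. Hence $\mathcal I\le24N/k^2$ and $|e_P|,|e_D|\le12N/k^2$. $\square$

## B Proofs for Section 3

### B.1 Proof of Corollary 3.1

On $\{x:A_1x=b_1\}$, the KKT conditions give $\langle c,x\rangle=\langle z^*,Gx\rangle+\text{const}$. The objective of Step 1 is therefore a convex quadratic that is bounded below on this affine set, so it attains its minimum. Its optimality conditions are (7).

The first two equations of (7) are preserved by averaging, and they imply $\varphi(z_a^k)=\langle b_1,y_a^k\rangle+\langle h,z_a^k\rangle$. Now apply (6) with $\langle p,q\rangle=NPQ$. $\square$

### B.2 Proof of Corollary 3.2

Maximize the net outflow of the source subject to conservation at the inner nodes and $0\le x\le1$. There are $N=2m$ inequalities, and the slacks of a maximum flow lie in $[0,1]$.

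A minimum cut gives optimal multipliers. Take $1$ for the upper bounds of its forward arcs and the lower bounds of its backward arcs, and $0$ elsewhere. Thus Assumption 2.1 holds with $p_i=q_i=1$, and $\delta_k=6m/k^2$. Eliminating $x^k$ and $z^k$ from (7) leaves a weighted Laplacian with the source and sink rows and columns removed.

Let $F$ be the maximum flow value. By (6), $x_a^k$ has value at least $F-\delta_k$, and clipping it to $[0,1]^m$ changes it by at most $\delta_k$ in the $\ell_1$ norm. The net outflows of all nodes then change by at most $2\delta_k$ in total.

Decompose the clipped vector into paths and cycles, and keep only the source-sink paths. Their value is at least the net outflow of the source minus the total absolute imbalance of the inner nodes. This is at least $F-3\delta_k=F-18m/k^2$.

Standard flow rounding gives an integral flow of no smaller value. Each augmenting path then adds one unit. $\square$

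## C Proofs for Section 4

We use a resisting oracle in the sense of Nemirovski & Yudin (1983). Its answers come from the following lemma.

**Lemma C.1.** *Let $\omega,a,g$ be vectors in a Euclidean space of dimension at least 4. Suppose that*

$$\operatorname{dist}(\lambda a+\lambda^{-1}g,\mathbb R\omega)^2>4\langle a,g\rangle>0\quad\text{for all }\lambda>0.$$

*Then $\omega=\xi+\zeta$ for some $\xi,\zeta$ with $\xi\perp\zeta$, $\xi\perp g$ and $\zeta\perp a$.*

*Proof.* The case $\omega=0$ is trivial, so let $\|\omega\|=1$. The components of $a$ and $g$ orthogonal to $\omega$ are nonzero, since otherwise the distance would tend to $0$ as $\lambda\to0$ or $\lambda\to\infty$. After replacing $(a,g)$ by $(\lambda a,\lambda^{-1}g)$, we may assume that they have equal norms.

Write $a+g=\mu_0\omega+\mu$ and $a-g=\nu_0\omega+\nu$ with $\mu,\nu\perp\omega$. Then $\mu\perp\nu$. It suffices to find a unit vector $y$ with

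$$\langle y,\mu_0\omega+\mu\rangle=\nu_0,\qquad\langle y,\nu_0\omega+\nu\rangle=\mu_0,\tag{12}$$

because $\xi=(\omega+y)/2$ and $\zeta=(\omega-y)/2$ then have the required properties.

We have $\|\mu\|^2>4\langle a,g\rangle=\mu_0^2+\|\mu\|^2-\nu_0^2-\|\nu\|^2>0$. Therefore

$$\|\nu\|^2>\mu_0^2-\nu_0^2,\qquad\|\mu\|^2>\nu_0^2-\mu_0^2.$$

These inequalities and (12) are symmetric under exchanging $(\mu_0,\mu)$ and $(\nu_0,\nu)$, so assume $|\mu_0|\ge|\nu_0|$. Put $y_0=0$ if $\mu_0=0$, and otherwise

$$y_0=\frac{\nu_0}{\mu_0}\,\omega+\frac{\mu_0^2-\nu_0^2}{\mu_0\|\nu\|^2}\,\nu.$$

Then $y_0$ satisfies (12) and $\|y_0\|\le1$. Adding a suitable vector orthogonal to $\omega,\mu,\nu$ gives $y$. $\square$

### C.1 Proof of Theorem 4.1(a)

Treat the output $x$ as a $K$-th query, with $v=x$ and unit weights. Put

$$M=\Big\lfloor\frac n{10^4K^3}\Big\rfloor\ge1,\qquad B=\Big\lfloor\frac n{4K}\Big\rfloor,\qquad\Gamma=12KM,\qquad\eta=\frac{14KM}n,\qquad d=\Gamma e_1,$$

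where $e_j$ denotes the $j$-th unit vector. Note that $K\eta\le\frac12$ and $B-2K-2\ge n/(8K)$.

The oracle maintains subspaces $X,Z$ and vectors $a,g$ with

$$X\perp Z,\quad a\perp Z,\quad g\perp X,\quad\langle g,a\rangle=\langle g,d\rangle=\Gamma,\quad d-a\in C.\tag{13}$$

Initially $X=Z=\{0\}$, $a=d$ and $g=e_1$, and only the first coordinate is marked as used. Each query adds at most one dimension to each of $X$ and $Z$, and uses $B+M$ new coordinates. Thus at least $n/2$ coordinates always remain unused. The vector $d-a$ vanishes on them.

*Preparing for a query $(\sigma,v)$.* Let $I$ consist of $B$ unused coordinates with the smallest $\sigma_i$. Multiplying $\sigma$ by a scalar does not change the query. We may thus assume that $\sigma_i\le1$ on $I$ and $\sigma_i\ge1$ on the other unused coordinates.

Let $D=\operatorname{Diag}(\sqrt\sigma)$ and $\omega=D^{-1}(v-d)$, and define

$$U=D^{-1}(X+\mathbb Ra)+D(Z+\mathbb Rg)+\mathbb R\omega,\qquad Y=X+\mathbb Ra+\mathbb Rd,\qquad U'=U+DY.$$

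Their dimensions are at most $2K+1$, $K+1$ and $3K+2$.

*Updating $g$.* The numbers $\|\Pi_Ye_j\|^2+\|\Pi_{U'}e_j\|^2$ sum over all $j$ to at most $7K$. So some set $J$ of $M$ unused coordinates outside $I$ contributes at most $\eta$. For signs $\epsilon_j=\pm1$, let

$$\Delta g=\sum_{j\in J}\epsilon_j(e_j-\Pi_Ye_j).$$

Let $\pi$ denote the running sum, over all queries, of the vectors $\epsilon_j\Pi_Ye_j$. Choose the signs one at a time so that each new term has nonpositive inner product with the current $\pi$. Then $\|\pi\|^2$ grows by at most $\eta$ per query.

The vector $y=D\sum_{j\in J}\epsilon_je_j$ has $\|y\|^2\ge M$. By the Cauchy–Schwarz inequality, $\|\Pi_{U'}y\|^2\le\eta\|y\|^2$. Since $D\Delta g-y\in DY$,

$$\operatorname{dist}(D\Delta g,U)^2\ge\operatorname{dist}(y,U')^2\ge M/2.$$

*Updating $a$.* Let $\Delta a$ be an extreme point of

$$\{w\in[-1,1]^n:\ \operatorname{supp}w\subseteq I,\ \ D^{-1}w\perp U+\mathbb RD\Delta g\}.$$

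The orthogonality condition imposes at most $2K+2$ equations, so at least $B-2K-2$ entries of $\Delta a$ are $\pm1$. Hence $\|D^{-1}\Delta a\|^2\ge n/(8K)$.

Replace $a$ by $a+\Delta a$ and $g$ by $g+\Delta g$, and mark $I\cup J$ as used. This preserves (13), because $\Delta g\perp Y$ and $\Delta a$ is orthogonal to $Z$, the old $g$ and $\Delta g$. For all $\lambda>0$, the new vectors satisfy

$$\operatorname{dist}(\lambda D^{-1}a+\lambda^{-1}Dg,U)^2\ge\frac{\lambda^2n}{8K}+\frac M{2\lambda^2}\ge\frac12\sqrt{\frac{nM}K}\ge50KM>4\Gamma.\tag{14}$$

*Answering.* The subspaces $D^{-1}X$ and $DZ$ are orthogonal. Let $\mathbb E$ be the orthogonal complement of their sum; its dimension is at least $n-2K\ge4$. By (13), the projections of $D^{-1}a$ and $Dg$ onto $\mathbb E$ have inner product $\Gamma$. Since $U\supseteq D^{-1}X+DZ+\mathbb R\omega$, inequality (14) allows us to apply Lemma C.1 in $\mathbb E$ to these two projections and $\Pi_{\mathbb E}\omega$. With the resulting $\xi,\zeta$, put

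$$\hat x=d+D(\Pi_{D^{-1}X}\,\omega+\xi),\qquad\hat z=D^{-1}(\Pi_{DZ}\,\omega+\zeta).$$

Then $\hat x+\sigma\hat z=v$. Return $\hat x$, add $\hat x-d$ to $X$, and add $\hat z$ to $Z$. The orthogonality relations of Lemma C.1 preserve (13).

*The instance.* After all $K$ queries, let $\mathcal A=d+X+\mathbb Ra$. It contains the point $d-a\in C$. Every answer $\hat x$ lies in $\mathcal A$, and $(v-\hat x)/\sigma=\hat z\in Z$ is orthogonal to $X+\mathbb Ra$. So every answer is the correct weighted projection onto $\mathcal A$.

The method is deterministic, so on $\mathcal A$ it makes the same queries and returns the same $x$. As $x\in\mathcal A$, the last answer is $x$ itself. Hence $x\in d+X$ and $\langle g,x\rangle=\Gamma$.

The final $g$ is a signed sum of $1+KM$ distinct unit vectors, minus $\pi$, and $\|\pi\|^2\le K\eta$. Consequently

$$\|g\|_\infty\le2,\qquad\|g\|_1\le1+KM+\sqrt{nK\eta}\le6KM,\qquad\|g\|^2\le12KM.$$

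It follows that $\langle g,x-\Pi_C(x)\rangle\ge\Gamma-\|g\|_1\ge6KM$. Therefore

$$\|x-\Pi_C(x)\|_1\ge3KM,\qquad\|x-\Pi_C(x)\|\ge\sqrt{3KM}.$$

Since $M\ge n/(2\cdot10^4K^3)$, this proves (a). $\square$

### C.2 Proof of Theorem 4.1(b)

We repeat the construction with $D$ equal to the identity, $\Gamma=n/(20K)$, $d=\Gamma e_n$, and initially $a=d$ and $g=e_n$. Only the updates of $g$ and $a$ change.

At each query, take a block $I$ of $B$ unused coordinates in the first half. Take a block $J$ of $B$ unused coordinates in the second half, excluding coordinate $n$. Choose the increments as extreme points of the following sets, in this order:

$$\Delta g\in\{w\in[-1,1]^n:\operatorname{supp}w\subseteq J,\ w\perp U+\mathbb Rd\},$$

$$\Delta a\in\{w\in[-1,1]^n:\operatorname{supp}w\subseteq I,\ w\perp U+\mathbb R\Delta g\}.$$

Both have squared norm at least $n/(8K)$, and (13) is preserved. The left-hand side of (14) is at least $n/(4K)>4\Gamma$, so the query is answered as before.

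At the end, $\|g\|_\infty\le1$ and $g$ is supported on the second half, where $\Pi_C(x)$ vanishes. Hence

$$\|x-\Pi_C(x)\|_1\ge\langle g,x-\Pi_C(x)\rangle=\Gamma=\frac n{20K}.\qquad\square$$
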